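\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Matching games without a matchmaker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the First Choice procedure of Laureti and Zhang when players act in random order and divorce is allowed. Singles of both sexes propose down their lists, and each player accepts any offer that meets his or her aspiration level. For all strict preference lists, complete or not, this process stops at a stable matching. Its expected duration is polynomial in the size of the market and in the inverse of the smallest activation probability. Next we let players remember who turned them down. If they are activated equally often, the expected total rank of the outcome is at most twice that of the Optimal Stable State. The factor two is sharp, and it also holds for roommates problems that admit a stable matching. Finally we consider large balanced markets with complete, uniformly random lists. There, such players find all but a vanishing fraction of the couples of the Optimal Stable State, provided they slow down beyond a suitable threshold.
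\end{abstract}

\section{Self-searching as a market mechanism}

In the Marriage Problem \cite{GS} men and women rank one another and have to be paired. They may stand for workers and firms, or for buyers and sellers. A matching is stable if no two players would leave their partners for each other. Stability is the usual prediction for such markets, although most of them have no institution that computes a stable matching. The prediction therefore rests on two questions. Can players who only know their own wishes reach stability in a reasonable time? If they can, how good is the stable state they reach?

Laureti and Zhang \cite{LZ} compared self-searching with the work of a matchmaker, taking ranks as energies. Their benchmark for selfish players is the Optimal Stable State (OSS), the stable matching of least total energy, also called egalitarian. They saw no way for the players to find it, and expected them to settle in some other stable state. They studied instead a satisficing rule in the sense of Simon \cite{Simon}, called First Choice: at time $n$ everybody proposes to the $n$th name on the list and accepts offers of rank at most $n$. In their simulations on random lists its energy is only slightly above that of the OSS. Its marriages are final, however, and the outcome is in general unstable.

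What is known about uncoordinated divorce is discouraging. Satisfying blocking pairs one at a time can cycle \cite{Knuth}. In random order it reaches stability with probability one \cite{RV}, but it can need exponential time \cite{AGMRV}, even after a small perturbation of a unique stable matching \cite{Rudov}. The fast procedures that we know of rely on coordination. They let only one side propose \cite{GS,BRR,CGZ}, admit the players one at a time \cite{RV,Ma}, or override the order of proposals to prevent cycles \cite{Dw,TGDKK}. One-sided proposals can also be very costly. With $N$ players on each side and random lists they give an average rank of order $N/\log N$, against $\sqrt N$ in the OSS \cite{P89,P92}.

We show that First Choice answers both questions once divorce is allowed.
\begin{itemize}
\item Each player needs to keep only one number, the aspiration level. With players activated independently at random, the market reaches stability in polynomial expected time, for all strict lists and all activation probabilities that are at least inverse polynomial (Theorem \ref{th:time}).
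\item If players also remember refusals and are activated equally often, the expected final energy is at most twice that of the OSS, in every instance (Theorem \ref{th:two}).
\item In large balanced markets with complete, uniformly random lists, such players come arbitrarily close to the OSS if they slow down beyond a suitable threshold (Theorem \ref{th:random}).
\end{itemize}
We know of no earlier guarantee of the first two kinds, valid for all lists, for a process in which both sides propose and nobody controls the order of play.

\section{First Choice with divorce}

There are at most $N$ men and at most $N$ women, and at least one of each. Player $v$ has a list of $\ell_v$ \emph{entries}, in order of preference. To allow for partial information, as in \cite{LZ}, an entry is either the name of a player of the other sex or a \emph{hole}. No name is repeated. Acquaintance is mutual: $u$ is on the list of $v$ exactly when $v$ is on the list of $u$. A one-sided entry can be treated as a hole.

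Let $h_v(u)$ be the position of $u$ on the list of $v$. A matching $M$ is a set of disjoint acquainted pairs, and $M(v)$ is the partner of $v$. The energy of $v$ is $h_v(M)=h_v(M(v))$ if $v$ is matched, and $h_v(M)=\ell_v+1$ otherwise. The total energy is
\[
H(M)=\sum_v h_v(M).
\]
By inserting holes we can represent any positive integer costs that increase strictly along each list, with the largest cost for staying single.

\subsection{Stable states}

An acquainted pair $uv$ \emph{blocks} $M$ if $h_v(u)<h_v(M)$ and $h_u(v)<h_u(M)$. The matching is \emph{stable} if no pair blocks it. An OSS is a stable matching of least energy, and we call that energy $H^*$. A matchmaker who is given all the lists can compute an OSS by a minimum cut \cite{ILG}.

\subsection{Rules of the game}

A \emph{state} consists of a matching $\mu$ and a \emph{level} $n_v\in\{1,\dots,\ell_v+1\}$ for each player. The level of a married player is the position of the spouse. In the initial state everybody is single and has level $1$. A player is \emph{active} if he or she is single and $n_v\le\ell_v$.

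At each \emph{step} one player is called. Player $v$ is called with probability $p_v>0$, independently of the past. An inactive player does nothing. An active player $v$ looks at entry number $n_v$ and makes a \emph{move}:
\begin{itemize}
\item If the entry is a name $u$ with $h_u(v)\le n_u$, then $u$ accepts the proposal. The two marry and $n_u$ becomes $h_u(v)$. If $u$ had a spouse $z$, then $z$ becomes single and $n_z$ increases by one.
\item If the entry is a name $u$ with $h_u(v)>n_u$, then $u$ refuses and $n_v$ increases by one.
\item If the entry is a hole, $n_v$ increases by one.
\end{itemize}
The game stops when nobody is active. The rules are the same for both sexes, and players consult only their own lists. Moves of this kind also appear in algorithms for equitable matchings \cite{EMP,TGDKK}, where the schedule is designed centrally. Our contribution concerns what happens without such a schedule.

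We reserve the word \emph{wedding} for a proposal accepted by a single. A wedding adds one couple, and every other move keeps the number of couples fixed. Thus there are at most $N$ weddings.

Call a state \emph{admissible} if no acquainted pair has both $n_v>h_v(u)$ and $n_u>h_u(v)$. The initial state is admissible. The level of $v$ passes the name $u$ only when $u$ refuses or leaves $v$, and just after that $n_u<h_u(v)$. So admissibility is preserved. When the game stops we have $n_v=h_v(\mu)$ for all $v$, and admissibility then says exactly that $\mu$ is stable.

Some orders of play never stop. Place four players $v_0,\dots,v_3$ of alternating sexes on a circle, each listing first the predecessor and then the successor. After the calls $v_1,v_1,v_0,v_3$, the only couple is $v_1v_2$ and the other two players have level $2$. Calling $v_0$ and then $v_3$ gives the same state rotated by two places, and this can be repeated forever.

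\section{Time to stability}

Let $L=\sum_v\ell_v$, which we assume positive, and let $p=\min_v p_v$. Let $\sigma$ be the probability that the called player is a man, and put $\gamma=\min(\sigma,1-\sigma)$. Note that $p\le\gamma\le 1/2$.

\begin{theorem}\label{th:time}
For all lists and from every admissible state, the game stops at a stable matching after a number $\tau$ of steps with
\[
\E\tau\le 3N\Big(\frac{L}{\gamma p}\Big)^3 .
\]
\end{theorem}

With $N$ players of each sex, lists of length at most $N$ and equal probabilities, the bound is $O(N^{10})$, idle steps included. We have not tried to optimize the exponent.

The proof rests on a tension between two facts. Men's moves and women's moves push the levels in opposite directions, so the state records which sex moved last. But between weddings the two kinds of move commute, so the last call matters no more than any earlier one. Both facts can hold over a long period only if nobody is moving.

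\subsection{Commuting moves}

Write $xv$ for the state obtained from $x$ by calling $v$.

\begin{lemma}\label{lem:commute}
Let $x$ be a state, $m$ a man and $w$ a woman. Suppose that, starting from $x$, no wedding occurs in the sequence of calls $m,w$, and none in the sequence $w,m$. Then $xmw=xwm$.
\end{lemma}

\begin{proof}
A woman's call that is not a wedding changes neither the set of single men nor their levels. So $m$ is active in $xw$ exactly when he is active in $x$, and then he looks at the same entry. The same holds with the sexes exchanged. This settles the case where $m$ or $w$ is inactive, so suppose both are active.

The move of $w$ from $x$ changes the level or spouse of at most two women: $w$ herself and, if she is accepted, the woman $z$ whom she displaces. If $m$ looks at a hole, his move is the same in $x$ and in $xw$. Suppose he proposes to $u$.
\begin{itemize}
\item Let $u=w$. She is single in $x$, so she refuses him there, since there is no wedding. In $xw$ she is either single, and refuses for the same reason, or married with an unchanged level, and refuses again.
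\item Let $u=z$. She is single in $xw$, so she refuses him there. Her level in $x$ is smaller, so she also refuses him in $x$.
\item Any other $u$ has the same level and spouse in $x$ and in $xw$.
\end{itemize}
Hence the move of $m$ makes the same changes in $x$ as in $xw$. If he is accepted, it is by a woman other than $w$ and $z$, so he and $w$ do not break the same couple. The symmetric statements hold for $w$. The two moves therefore make the same changes in either order, on disjoint sets of players.
\end{proof}

\subsection{Estimate of the stopping time}

The next argument is in the spirit of the Foguel--Weiss estimate for commuting Markov operators \cite{FW}. Here commutation is only approximate, and the error is paid for by weddings. Put $R=L/(\gamma p)$, so that $R\ge4$.

\begin{lemma}\label{lem:window}
Start from any admissible state $x$, and let $J$ be the number of weddings in the first $T\ge1$ steps. Then
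\[
\Prob(\tau\ge T)\le \frac{R}{4\sqrt T}+3R\,\E J .
\]
\end{lemma}

\begin{proof}
Let $X_s$ be the state after $s$ steps, the calls continuing idly after the game has stopped. Let $\xi_s$ be $1$ if a man is called at step $s$, and $0$ otherwise. Define
\[
\Phi=\sum_{\text{men}}n_m-\sum_{\text{women}}n_w ,
\qquad
c_s=\operatorname{Cov}\big(\xi_s,\Phi(X_T)\big)\quad(1\le s\le T).
\]
The values of $\Phi$ lie in an interval of length $L$. We make three estimates.

\emph{The average covariance is small.} The $\xi_s$ are independent, so their average has standard deviation at most $1/(2\sqrt T)$. That of $\Phi(X_T)$ is at most $L/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:avg}
\frac1T\sum_{s=1}^T c_s\le\frac{L}{4\sqrt T}.
\end{equation}

\emph{The covariances are nearly equal.} On functions of the state define
\[
(Af)(y)=\sum_m p_m f(ym),\qquad (Bf)(y)=\sum_w p_w f(yw).
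\]
The transition operator is $P=A+B$, and $\E[\xi_s\Phi(X_T)]=(P^{s-1}AP^{T-s}\Phi)(x)$. Since $AP-PA=AB-BA$, for $s<T$ we obtain
\[
c_s-c_{s+1}=\big(P^{s-1}(AB-BA)g\big)(x),\qquad g=P^{T-s-1}\Phi .
\]
The values of $g$ also lie in an interval of length $L$. By Lemma \ref{lem:commute},
\[
|(AB-BA)g(y)|\le\sum_{m,w}p_mp_w\,|g(ymw)-g(ywm)|\le L\,\omega(y),
\]
where $\omega(y)$ is the probability of a wedding within two steps from $y$. Thus $|c_s-c_{s+1}|$ is at most $L$ times the probability of a wedding at step $s$ or $s+1$. Summing these bounds,
\begin{equation}\label{eq:equal}
|c_T-c_s|\le 2L\,\E J\qquad(1\le s\le T).
\end{equation}

\emph{The last covariance detects activity.} Since $\xi_T$ is independent of $X_{T-1}$,
\[
c_T=\E\big[(\xi_T-\sigma)\big(\Phi(X_T)-\Phi(X_{T-1})\big)\big].
\]
A man's move never decreases $\Phi$, and it increases $\Phi$ by at least one unless it is a wedding. The opposite holds for a woman's move. So the product in brackets is never negative, and it is at least $\gamma$ when step $T$ is a move other than a wedding. If $\tau\ge T$, somebody is active in $X_{T-1}$. Hence
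\begin{equation}\label{eq:last}
c_T\ge\gamma\big(p\,\Prob(\tau\ge T)-\E J\big).
\end{equation}

Together, (\ref{eq:avg}), (\ref{eq:equal}) and (\ref{eq:last}) give
\[
\gamma p\,\Prob(\tau\ge T)\le \frac{L}{4\sqrt T}+(2L+\gamma)\,\E J,
\]
and $2L+\gamma\le 3L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:time}]
Cut time into blocks of $T=\lceil R^2/4\rceil\le 5R^2/16$ steps. Let $J_j$ be the number of weddings in block $j$, and let $q_j=\Prob(\tau>jT)$. Applying Lemma \ref{lem:window} at time $jT$, on the event $\tau>jT$, we get
\[
q_{j+1}\le \tfrac12 q_j+3R\,\E J_{j+1}.
\]
Since $\sum_jJ_j\le N$, every partial sum $Q=q_0+\dots+q_k$ satisfies $Q\le1+Q/2+3RN$. Therefore
\[
\E\tau\le T\sum_{j\ge0}q_j\le\frac{5R^2}{16}\,(2+6RN)\le 3NR^3 .
\]
The final matching is stable because admissibility is preserved.
\end{proof}

\section{Average satisfaction with memory}\label{sec:memory}

Theorem \ref{th:time} does not say which stable state is selected. To control its energy we give the players a simple memory: they skip anybody who has turned them down and has not approached them since. This is the bookkeeping of Dworczak's budget sets \cite{Dw}. We combine it with the First Choice acceptance rule, and we do not use his compensation chains.

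Each entry may now be \emph{crossed out}. The level $n_v$ is the position of the first entry that is not crossed out, or $\ell_v+1$ if there is none. Initially everybody is single and nothing is crossed out. An active player $v$ moves as follows.
\begin{itemize}
\item If entry $n_v$ is a hole, $v$ crosses it out.
\item If it is a name $u$, then $v$ proposes, and $u$ restores the name $v$ if it was crossed out. If $v$ is now the first uncrossed entry of $u$, the two marry; the former spouse of $u$, if any, becomes single and crosses out $u$. Otherwise $u$ refuses, and $v$ crosses out $u$.
\end{itemize}
As before, $u$ accepts exactly when $h_u(v)\le n_u$ held before the proposal. From now on all players are called with equal probability. Each move is therefore made by a uniformly chosen active player.

Nothing in this section uses the division into two sexes. We allow any acquaintance graph on a nonempty finite set $V$ of players, which is the \emph{roommates} problem. A stable matching may then fail to exist, while in the marriage case there is always one.

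\begin{theorem}\label{th:two}
Consider any marriage or roommates instance that has a stable matching. The game with memory and equal probabilities, started from the initial state, stops almost surely at a stable matching $\mu$. Moreover:
\begin{enumerate}
\item[(a)] $\E H(\mu)\le 2H^*$;
\item[(b)] the expected number of moves is at most $2(H^*)^2$;
\item[(c)] the expected number of distinct pairs that ever exchange a proposal is at most $2H^*$.
\end{enumerate}
\end{theorem}

For roommates, finding an OSS is NP-hard and is at least as hard to approximate as vertex cover \cite{Feder}. Centralized algorithms achieve the factor two \cite{Feder,GP}. By Theorem \ref{th:two} the players obtain the same factor, in expectation, on their own. The proof borrows from the random walk for 2-SAT \cite{Papa} and from the randomized approximation of vertex cover \cite{Pitt}.

Two properties hold throughout the game. First, the level of a married player is the position of the spouse, since restoring an earlier entry means accepting a new spouse. Second, \emph{two players never have each other crossed out at the same time}. Indeed, a refused proposer has just been restored on the other's list, and an abandoned spouse was not crossed out there. When the game stops, $n_v=h_v(\mu)$ for all $v$. The members of a blocking pair would have each other crossed out, so $\mu$ is stable.

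\subsection{Counting unhappy singles}

Fix a stable matching $M$, which the players do not know. Say that $v$ is \emph{ahead} if $n_v<h_v(M)$, and \emph{behind} if $n_v>h_v(M)$. A player who is behind is matched in $M$ and has crossed out that partner. The following count adapts the classical opposition of interests between two stable matchings \cite{Knuth,GI}.

\begin{lemma}\label{lem:count}
At any time, let $U$ be the set of players who are behind, and let $M(U)$ be the set of their partners in $M$. Nobody in $M(U)$ is behind, and every single in $M(U)$ is active. There are at least as many singles in $M(U)$ as in $U$.
\end{lemma}

\begin{proof}
Let $v\in U$ and $u=M(v)$. Since $v$ has crossed out $u$, the name $v$ is not crossed out by $u$. So $n_u\le h_u(M)\le\ell_u$, which proves the first two claims.

Suppose $u$ is currently married to $z$. Then $z\ne v$, because $v$ has crossed out $u$. Hence $h_u(z)=n_u<h_u(M)$. As $uz$ is not in $M$ and does not block it, $n_z=h_z(u)>h_z(M)$, and so $z\in U$. The current matching thus maps the married members of $M(U)$ injectively to married members of $U$. The last claim follows from $|M(U)|=|U|$.
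\end{proof}

\subsection{Distance from a stable state}

Call an entry of $v$ \emph{early} if its position is smaller than $h_v(M)$. An \emph{item} is a hole or an acquainted pair, so that every move concerns one item. An item is \emph{needed by $M$} if it has an early entry or is a couple of $M$. By stability no pair has two early entries. The number of needed items is therefore
\begin{equation}\label{eq:W}
W(M)=\sum_v\big(h_v(M)-1\big)+|M|=H(M)-|V|+|M| .
\end{equation}
We write $W=W(M)$, and note that $|M|\le W\le H(M)-1$.

An early entry is \emph{pending} if it is not crossed out and does not name its owner's current spouse. With $\mu$ the current matching, put
\[
D=\#\{\text{pending entries}\}+|M\setminus\mu| .
\]
Then $0\le D\le W$, and initially $D=W$.

\begin{lemma}\label{lem:moves}
A move by $v$ changes $D$ as follows.
\begin{enumerate}
\item[(i)] If $v$ is ahead, $D$ decreases by one.
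\item[(ii)] If $v$ proposes to $M(v)$, then $D$ decreases by one if the proposal is accepted, and is unchanged otherwise. It is accepted whenever $M(v)$ is behind.
\item[(iii)] If $v$ is behind, $D$ increases by at most one. It is unchanged if the item concerned is not needed by $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims are clear for holes. Suppose $v$ proposes to $u$, and let $z$ be the spouse whom $u$ leaves, if there is one. The entry $u$ on the list of $z$ is pending neither before nor after the move.

(i) The entry used by $v$ was pending. Afterwards it is crossed out or names the spouse, so it is no longer pending. By stability, $u$ prefers $M(u)$ to $v$. If $u$ leaves $z$, then $u$ also prefers $v$ to $z$. So neither $v$ nor $z$ is early on the list of $u$, and neither $uv$ nor $uz$ is in $M$. Nothing else changes in $D$.

(ii) The two entries of the pair $uv$ are not early, so a refusal leaves $D$ unchanged. An acceptance removes $uv$ from $M\setminus\mu$. In that case $z$ comes after $v=M(u)$ on the list of $u$ and contributes nothing. If $u$ is behind, then $h_u(v)<n_u$ and $u$ accepts.

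(iii) The entry used by $v$ is not early, and $uv\notin M$. After a refusal, only the entry $v$ on the list of $u$ can become pending. After an acceptance that entry names the spouse. Then $D$ can grow only because $z$ is early on the list of $u$, or because $z=M(u)$, and these cases exclude each other. If $uv$ is not needed, then $v$, and hence $z$, comes after $M(u)$ on that list, and $D$ does not change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Call a move \emph{good} if it is of type (i), or of type (ii) and accepted. Call it \emph{neutral} if it is of type (ii) and refused, and \emph{bad} if it is of type (iii). In a given state, let $g$ active players have a good move and let $g'$ have a bad one. By Lemmas \ref{lem:count} and \ref{lem:moves}, every single in $M(U)$ has a good move. Only singles in $U$ have bad moves. Hence
\begin{equation}\label{eq:gb}
g\ge g' .
\end{equation}

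\emph{Time.} Put $Z=W-D\in[0,W]$, and let $S$ count the good and bad moves made so far. A good move increases $Z(Z+1)-S$ by $2Z+1$. A bad move decreases it by at most $2Z+1$, and a neutral move leaves it fixed. By (\ref{eq:gb}) this quantity is a submartingale. It starts at zero, so $\E S\le W(W+1)$ at all times.

A player's level cannot decrease while he or she stays single. Each spell of singlehood therefore contains at most one neutral move, and only players matched in $M$ make such moves. These players have $2|M|$ initial spells. Every later spell begins with a divorce, caused by a good or bad move. So the number of moves is at most $2S+2|M|$. By monotone convergence its expectation is at most
\[
2W(W+1)+2W\le 2H(M)^2 .
\]
In particular the game stops almost surely.

\emph{Pairs contacted.} Let $Y$ count the moves on items not needed by $M$. These moves are bad and leave $D$ unchanged. So $D+Y$ decreases by one at a good move, is fixed at a neutral move, and increases by at most one at a bad move. By (\ref{eq:gb}) it is a supermartingale, and the final value of $Y$ satisfies
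\[
\E Y\le W .
\]
The number of items ever concerned by a move is at most $W+Y$, whose expectation is at most $2W\le 2H(M)$.

\emph{Energy.} Let $\mu$ be the final matching. Every item needed by $\mu$ is a couple or has a crossed-out entry, so some move has concerned it. Hence $W(\mu)\le W+Y$. At the end nobody is active, so by Lemma \ref{lem:count} no single is behind. A final single $v$ has level $\ell_v+1$, and must therefore be unmatched in $M$. This gives $|\mu|\ge|M|$. By (\ref{eq:W}),
\[
H(\mu)=W(\mu)+|V|-|\mu|\le H(M)+Y,
\]
so that $\E H(\mu)\le 2H(M)$. Taking $M$ to be an OSS proves all three statements.
\end{proof}

\subsection{Recovery after a shock}

Under blocking-pair dynamics a small perturbation can keep a market unstable for an exponential time \cite{Rudov}. In the present game the damage is limited.

\begin{corollary}
Suppose the game of Theorem \ref{th:two} has stopped at $M$. Separate $k\ge1$ couples, leave the lists as they are, and resume. The game stops again at a stable matching, after at most $4kH(M)$ moves on average. On average at most $k$ couples of $M$ are missing from the new matching.
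\end{corollary}

\begin{proof}
Use $M$ as the reference matching, so that $D=k$ at the restart. The submartingale above gives
\[
\E S\le W(W+1)-(W-k)(W-k+1)\le2kW .
\]
The players matched in $M$ now have $2k$ initial spells. So there are at most $2S+2k$ moves, and $4kW+2k\le 4kH(M)$. Finally, $D$ is a bounded supermartingale and $|M\setminus\mu|\le D$.
\end{proof}

\subsection{Sharpness of the factor two}

\begin{proposition}
For every $c<2$ there is a marriage instance in which the game of Theorem \ref{th:two} has $\E H(\mu)>cH^*$.
\end{proposition}

\begin{proof}
Take women $w_1,\dots,w_k$ and men $m_1,\dots,m_{k-1},m_*$, with the lists
\[
\begin{array}{rl}
m_*:& ks\text{ holes},\ w_k,\ w_{k-1},\ \dots,\ w_1;\\
m_j:& w_j,\ w_{j+1}\quad(j<k);\\
w_j:& m_{j-1},\ m_*,\ s\text{ holes},\ m_j\quad(j<k,\text{ with $m_0$ omitted});\\
w_k:& m_{k-1},\ m_*.
\end{array}
\]
Giving every woman her first entry yields a stable matching, so $H^*\le ks+4k$. Fix $k\ge2$ and let $s\to\infty$.

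While $m_*$ is crossing out his holes he refuses everybody, and each woman proposes to him at most once. The other players form a path $w_1,m_1,w_2,\dots,w_k$, in which each player after the first ranks the predecessor first. A proposal to a successor is always accepted. During this phase that marriage can end only when the proposer receives a proposal from his or her own predecessor. By induction, the $i$th player of the path proposes forward at most $i$ times. A backward proposal can be repeated only after a forward proposal has restored the name. So the players other than $m_*$ make at most $(k-1)s+O(k^2)$ moves in this phase.

As long as one of them is active, each move is made by $m_*$ with probability at most $1/2$. By the law of large numbers, with probability tending to one they are all inactive before he has made $ks$ moves. Their matching is then stable in the market without $m_*$. This forces the couple $w_1m_1$, then $w_2m_2$, and so on, leaving $w_k$ single. Later $m_*$ marries $w_k$, and the game stops with $H(\mu)\ge(2k-1)s$. Thus $\liminf_{s\to\infty}\E H(\mu)/H^*\ge2-1/k$.
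\end{proof}

\section{Random preferences}

We now turn to the basic setting of \cite{LZ}. There are $N$ men and $N$ women, with complete, independent and uniformly random lists. Let $r_v(M)\in\{1,\dots,N\}$ be the rank of the partner of $v$ in a perfect matching $M$, and put
\[
\epsilon(M)=\frac1{2N}\sum_v r_v(M),\qquad
a(M)=\frac{1}{N^{3/2}}\sum_m r_m(M),\qquad
a'(M)=\frac{1}{N^{3/2}}\sum_w r_w(M).
\]
Let $M^*$ be a stable matching that minimizes $\epsilon$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. We use three results of Pittel \cite{P89,P92}, which are restated in Section 1 of \cite{P17}.
\begin{enumerate}
\item[(P1)] The expected number of stable matchings is $O(N\log N)$.
\item[(P2)] W.h.p.\ every stable $M$ satisfies $|a(M)a'(M)-1|\le N^{-1/8}$.
\item[(P3)] $\epsilon(M^*)/\sqrt N\to1$ in probability.
\end{enumerate}
By (P2) and (P3), both $a(M^*)$ and $a'(M^*)$ tend to $1$ in probability.

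Theorem \ref{th:two} already bounds the expected energy per player by $(2+o(1))\sqrt N$ for almost all lists. To remove the factor two we combine two ingredients considered in \cite{LZ}, a threshold and slow players. Fix $K\ge1$ and set
\[
\delta=\lfloor K\sqrt N\rfloor,\qquad b=\lceil e^K\rceil .
\]
A \emph{$K$-patient} player lets $b$ turns pass before first conceding each rank beyond $\delta$. Formally, we insert $b$ holes before each such name and play the game of Section \ref{sec:memory}. A name of rank $r$ then has position $r+b(r-\delta)_+$. The stable matchings are unchanged, and $\epsilon$ still refers to the true ranks.

\begin{theorem}\label{th:random}
Fix $K\ge1$. In the uniformly random market, let $\mu$ be the outcome of the game with memory, equal probabilities and $K$-patient players.
\begin{enumerate}
\item[(a)] W.h.p.\ the lists are such that, on average over the calls, the game stops within $50N^3$ moves and
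\[
\E\,\epsilon(\mu)\le\Big(1+\frac{20}{K^2}\Big)\sqrt N .
\]
\item[(b)] On average over both the lists and the calls,
\[
\limsup_{N\to\infty}\frac{\E\,|M^*\setminus\mu|}{N}\le 44\,K^{-1/5}.
\]
\end{enumerate}
Consequently, if $K\to\infty$ slowly enough with $N$, then $\epsilon(\mu)/\epsilon(M^*)\to1$ and $|M^*\cap\mu|/N\to1$ in probability.
\end{theorem}

\subsection{Tail of the individual energies}

An exponential law for the individual energies was derived heuristically for the OSS in \cite{LZ}. It was proved for all stable matchings by Ashlagi, Braverman and Zhao \cite{ABZ}. We need a version that also controls the mean of the tail. Like theirs, our proof conditions on one side of the market and uses a union bound.

\begin{lemma}\label{lem:tail}
Fix $K\ge1$, $C>1$ and $\eta>0$. W.h.p.\ every stable $M$ with $a=a(M)\in[1/C,C]$ satisfies
\[
\Big|\frac1N\sum_m\Big(\frac{r_m(M)}{\sqrt N}-K\Big)_+-a\,e^{-K/a}\Big|\le\eta .
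\]
The same holds for the women, with $a'$ in place of $a$.
\end{lemma}

\begin{proof}
Take a vector $t=(t_w)\in\{1,\dots,N\}^N$ with $\sum_wt_w\le2CN^{3/2}$. Let $s_m$ be the number of women $w$ who give $m$ a rank smaller than $t_w$. The average of the $s_m$ is $\bar s=\sum_w(t_w-1)/N$.

For a fixed set $I$ of men, $\sum_{m\in I}s_m$ is a sum of independent hypergeometric variables. Its mean is $|I|\bar s$, and it involves at most $2CN^{3/2}$ draws in all. By Hoeffding's bound for sampling without replacement \cite{Hoeff}, it exceeds its mean by $N^{4/3}$ with probability at most $\exp(-N^{7/6}/C)$. There are at most $2^NN^N$ choices of $I$ and $t$. So w.h.p.\ the women's lists satisfy
\begin{equation}\label{eq:flat}
\sum_m|s_m-\bar s|\le2N^{4/3}\qquad\text{for all such }t .
\end{equation}

Fix women's lists with this property, and a perfect matching $M$ with $a'=a'(M)\le2C$. Take $t_w=r_w(M)$. Then $M$ is stable exactly when each man $m$ ranks his wife before the $s_m$ women who prefer him to their husbands. These conditions involve different men's lists. Conditionally on stability, the ranks $r_m$ are therefore independent, and $r_m$ is distributed as the minimum of a uniform $(s_m+1)$-subset of $\{1,\dots,N\}$.

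By (\ref{eq:flat}), all but at most $2N^{11/12}$ men have $|s_m-\bar s|\le N^{5/12}$. For these men $s_m/\sqrt N=a'+o(1)$, and uniformly in $j\le K\sqrt N$,
\[
\Prob(r_m>j)=\prod_{i=0}^{j-1}\Big(1-\frac{s_m+1}{N-i}\Big)=e^{-a'j/\sqrt N}+o(1).
\]
So $F=N^{-1}\sum_m\min(r_m/\sqrt N,K)$ has conditional mean $\psi(a')+o(1)$, where $\psi(y)=\int_0^Ke^{-xy}\,dx$. By Hoeffding's inequality, $|F-\psi(a')|>\eta/2$ has conditional probability at most $2e^{-cN}$ for large $N$, with $c=c(K,\eta)>0$.

Multiply by the conditional probability that $M$ is stable, average over the women's lists and sum over $M$. By (P1) the result tends to zero. So w.h.p.\ $|F-\psi(a')|\le\eta/2$ for all stable $M$ with $a'\le2C$. By (P2), this covers all stable $M$ with $a\in[1/C,C]$, and for these $a'=1/a+o(1)$. The average in the lemma equals $a-F$, while $a-\psi(1/a)=ae^{-K/a}$. The statement for women follows by symmetry.
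\end{proof}

\subsection{Selection of the Optimal Stable State}

An imbalance between the sexes lengthens the tail of one of them. Patient players weigh that tail so heavily that a factor two leaves room for very little imbalance.

\begin{proof}[Proof of Theorem \ref{th:random}]
Let $H$ be the energy for the lists with the inserted holes. Uniformly in $M$,
\[
\frac{H(M)}{N^{3/2}}=a(M)+a'(M)+\frac bN\sum_v\Big(\frac{r_v(M)}{\sqrt N}-K\Big)_++o(1).
\]
By Lemma \ref{lem:tail}, $H(M^*)/N^{3/2}$ tends in probability to $2+2be^{-K}\le4+2/e<19/4$. Thus w.h.p.
\begin{equation}\label{eq:upper}
H^*\le H(M^*)\le\tfrac{19}{4}N^{3/2}.
\end{equation}
Theorem \ref{th:two}(b) now gives the bound on the number of moves.

For a stable $M$ put $\rho=\max(a,1/a)\ge1$. We claim that w.h.p.\ every stable $M$ satisfies
\begin{equation}\label{eq:lower}
\frac{H(M)}{N^{3/2}}\ge\frac\rho2\,e^{K(1-1/\rho)} .
\end{equation}
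By (P2), one of the sexes has average rank $(1+o(1))\rho\sqrt N$. Consider the average of $(r_v/\sqrt N-K)_+$ over that sex. If $\rho\le3K$, it is $\rho e^{-K/\rho}+o(1)$, by Lemma \ref{lem:tail} with $C=4K$. If $\rho>3K$, it is at least $(1-o(1))\rho-K\ge(2/3-o(1))\rho$. Since $b\ge e^K$, the claim follows in both cases.

Fix lists for which (P2), (\ref{eq:upper}) and (\ref{eq:lower}) hold, and from now on let $a$ and $\rho$ refer to $\mu$. Theorem \ref{th:two}(a) gives $\E[\rho\,e^{K(1-1/\rho)}]\le19$. Using $e^y\ge y$ and $e^y\ge y^2/2$ for $y\ge0$, we get
\begin{equation}\label{eq:rho}
\E[\rho-1]\le\frac{19}K,\qquad \E\,\frac{(\rho-1)^2}{2\rho}\le\frac{19}{K^2}.
\end{equation}
By (P2),
\[
\frac{\epsilon(\mu)}{\sqrt N}\le(1+N^{-1/8})\,\frac{\rho+1/\rho}{2}=(1+N^{-1/8})\Big(1+\frac{(\rho-1)^2}{2\rho}\Big).
\]
This proves (a).

For (b) we may also assume that $a(M^*)$ and $a'(M^*)$ are $1+o(1)$, since the exceptional lists contribute $o(1)$ to the expected fraction. Suppose $\rho\le2$. Let $M_1$ give each man the better of his wives in $\mu$ and $M^*$, and let $M_2$ give him the worse. Both are stable matchings, by the lattice property \cite{Knuth,GI}. Together they use the same couples as $\mu$ and $M^*$, counted with multiplicity. So $a_i=a(M_i)$ and $a'(M_i)$ are bounded, and (P2) gives
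\[
a_1+a_2=a+1+o(1),\qquad \frac1{a_1}+\frac1{a_2}=\frac1a+1+o(1).
\]
It follows that $a_1a_2=a+o(1)$ and $(a_2-a_1)^2=(a-1)^2+o(1)$. Hence
\begin{equation}\label{eq:l1}
\sum_m|r_m(\mu)-r_m(M^*)|=(a_2-a_1)N^{3/2}\le(\rho-1+o(1))N^{3/2}.
\end{equation}

Set $\Gamma=K^{1/5}$ and $\theta=K^{-4/5}$. A man with different wives in $\mu$ and $M^*$ belongs to at least one of three classes.
\begin{itemize}
\item His two ranks differ by more than $\theta\sqrt N$. By (\ref{eq:l1}) there are at most $(\rho-1+o(1))N/\theta$ such men.
\item One of the four ranks in his two couples exceeds $\Gamma\sqrt N$. The ranks in $\mu$ and $M^*$ sum to at most $5N^{3/2}$, so there are at most $5N/\Gamma$ such men.
\item Among his first $\Gamma\sqrt N$ names there are two women, at most $\theta\sqrt N$ ranks apart, who both rank him within their first $\Gamma\sqrt N$. This depends only on the lists. It has probability at most $\Gamma\theta N\,(\Gamma/\sqrt N)^2=\Gamma^3\theta$.
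\end{itemize}
By (\ref{eq:rho}), the event $\rho>2$ has probability at most $19/K$. Altogether,
\[
\frac{\E|M^*\setminus\mu|}{N}\le\frac{19}K+\frac{19}{K\theta}+\frac5\Gamma+\Gamma^3\theta+o(1)\le44K^{-1/5}+o(1).
\]
The last assertion follows from a diagonal choice of $K$, together with (P3), the inequality $\epsilon(\mu)\ge\epsilon(M^*)$ and Markov's inequality.
\end{proof}

\section{Market implications}

The exponential delays of blocking-pair dynamics are not forced by the absence of a matchmaker. Players who lower their aspirations one rank at a time, and who refuse whatever falls short of them, reach exact stability in polynomial expected time. They need no agreement on which side proposes, and they may act at different speeds.

With memory and equal activity, the value of a matchmaker is also bounded. If he must offer a stable matching of acquainted pairs, he can at best halve the expected energy that the players reach by themselves. This holds for every pattern of partial information. In a large balanced market with complete random lists and sufficiently patient players, his relative gain tends to zero. To gain more he must introduce strangers to each other, or persuade his clients to accept an unstable matching, as in the globally optimal assignment of \cite{LZ}.

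Holes also describe differences in patience. Suppose player $v$ spends $c_v$ turns on each new concession, so that the positions on that list are multiplied by a positive integer $c_v$. By Theorem \ref{th:two}, the expected weighted energy $\sum_vc_vh_v(\mu)$ is within a factor two of its minimum over stable matchings. In this sense the market weighs each player by his or her patience.

Some questions remain. We have taken the players' behavior as given, and we do not claim that it is a strategic equilibrium. The energy guarantees use memory and equal activation probabilities. We have not determined whether the plain rule of Theorem \ref{th:time}, without memory or patience, also selects the OSS on random lists.

\end{document}
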